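# How Much Clock Jitter Can Over-Relaxed Consensus Tolerate? Matching Bounds for Erlang Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the consensus step in the distributed multi-task learning scheme of Hong and Garcia, and ask how fast it can be made by raising the consensus penalty. Nodes update on independent stationary renewal clocks with Erlang gaps of order $K$. These clocks range from Poisson ($K=1$) to nearly periodic. Let the network be connected and undirected, with maximum degree $d$, normalized spectral gap $\lambda$, and a bounded ratio of maximum to minimum degree. We prove that on every such network, no constant degree-normalized penalty gives a convergence time of smaller order than
$$T_*=\frac1{\sqrt\lambda}+\frac1{K\lambda}+\frac1{d\sqrt K\,\lambda}.$$
For $K\le\lceil1/\lambda\rceil$, an explicit penalty attains this order. Convergence time here accounts for both the halving of the mean disagreement and the asymptotic mean-square rate. In this range, square-root acceleration tolerates a relative clock jitter of order $\lambda^{1/2}$ on bounded-degree networks, and of order $\lambda^{1/4}$ once $d\ge\lambda^{-1/4}$.

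## I. Introduction

Learners that share a task can reduce their disagreement by moving their models toward those of their neighbors. Without a central node, each learner does this on its own clock. The speed of agreement then depends on the network, the size of each move, and the clocks.

Hong and Garcia [1], following [2], model the clocks as renewal processes and analyze a diffusion limit that retains only their mean rates. The network contributes $2\delta_1\lambda_2\varpi$ to the exponent in their Theorem 1. Here $\delta_1$ is the consensus penalty, $\lambda_2$ the algebraic connectivity, and $\varpi$ the update rate. This term grows without bound in $\delta_1$, but the diffusion limit presumes small moves. It leaves open how much a large penalty can deliver.

With a large penalty, the consensus step is successive over-relaxation (SOR). For a fixed cyclic order, SOR improves the rate from the spectral gap to its square root, as shown by Young [3] and, for Stieltjes matrices in any order, by Kahan [4]. The guarantees for reshuffled SOR [5] and for asynchronous randomized Gauss–Seidel [6], [7] are at best linear in the gap. The parameter ranges proved safe for asynchronous second-order Richardson iterations exclude the accelerating values [8]. Continuized gossip [9] does accelerate with Poisson clocks, but it needs a second variable per node and a common time. We know of no published result giving the optimal SOR rate for free-running clocks between the periodic and Poisson cases.

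In this paper we determine that rate for Erlang clocks of order $K\le\lceil1/\lambda\rceil$ on near-regular graphs. The best speed-up over Poisson clocks is of order
$$\min\{K,\ d\sqrt K,\ \lambda^{-1/2}\}.$$
The limit on the speed-up holds for every $K$ and on each individual graph. The dependence on $d$ shows that the frequency with which neighbors fall out of turn does not by itself decide whether acceleration survives, since that frequency does not depend on the degree.

The proofs borrow several ideas. The picture of SOR as a damped wave is Garabedian's [10], and the determinant bound is Kahan's [4]. The lower bound follows a lamplighter-type walk [13] through the Fourier modes of the clocks, with a weak form of the range estimate in [14]. The upper bound uses a modified energy, as in hypocoercivity [11], and Datko's criterion [12].

Section II gives the model, and Section III states the results. Section IV illustrates them on ring networks. Proofs are in the Appendix.

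## II. Data and Processing Model

### A. Data Model

We consider one group of the scheme in [1], with the task penalty switched off ($\delta_2=0$). Node $i$ holds a model $w_i$ and receives data $y=Xw^*+\varepsilon+\Lambda_i\xi$, whose noise has covariance $\Omega_i$. It makes gradient steps and consensus steps, respectively
$$w_i\leftarrow w_i-\gamma X^{\mathsf T}\Omega_i^{-1}(Xw_i-y),\qquad w_i\leftarrow w_i-\gamma\delta_1\sum_{j\sim i}(w_i-w_j).$$
We study the consensus steps first and restore the gradient steps in Corollary 1.

### B. Network and Clocks

The graph is simple, connected and undirected, with $N\ge2$ nodes, Laplacian $L$, and degrees $d/\varrho\le d_i\le d$. Put $\lambda=\lambda_2(L)/d\in(0,2]$. **Throughout, $c$ and $C$ are positive constants that depend only on $\varrho$**, and $\asymp$ means equality up to such constants.

Node $i$ has a counter $a_i\in\mathbb Z_K=\{0,\dots,K-1\}$, which advances at the events of a private Poisson process of rate $K$. The node makes a consensus step when its counter passes from $K-1$ to $0$. The counters start independent and uniform. The update times are therefore independent stationary renewal processes, with gaps of mean $1$ and standard deviation (jitter) $K^{-1/2}$.

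### C. The Consensus Recursion

It suffices to follow one coordinate $x\in\mathbb R^N$ of the models, started at a deterministic $x(0)=z$. An update at node $i$ replaces $x$ by
$$R_ix=x+u_i(x)e_i,\qquad u_i(x)=\frac{\omega}{d_i}\sum_{j\sim i}(x_j-x_i).$$
On a regular graph this is the step of [1] with $\omega=\gamma\delta_1d$. In our time units, the network part of the exponent in [1] is then $2\omega\lambda$. On other graphs we normalize the penalty by the degree.

Write $\|x\|_L^2=x^*Lx$ and $\epsilon=1/\omega-1/2$. Expanding the square gives
$$\|R_ix\|_L^2=\|x\|_L^2-2\epsilon\,d_i\,u_i(x)^2.\tag{1}$$
Disagreement never decreases if $\omega\ge2$, so we take $0<\omega<2$, that is, $\epsilon>0$.

## III. Convergence Analysis

### A. Preliminary

The *convergence time* $T(\omega)$ is the infimum of all $T>0$ such that, for every $z$,
$$\|\mathbb Ex(t)\|_L\le\tfrac12\|z\|_L\ \text{ for all }t\ge T,\qquad \limsup_{t\to\infty}\frac1t\log\mathbb E\|x(t)\|_L^2\le-\frac1T.\tag{2}$$
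Define
$$\chi=\frac1K+\frac1{d\sqrt K},\qquad T_*=\frac1{\sqrt\lambda}+\frac\chi\lambda.$$

### B. Lower Bound

**Theorem 1.** *For every graph as in Section II-B, every $K\ge1$ and every $\omega\in(0,2)$,*
$$T(\omega)\ \ge\ c\Big(\frac1\epsilon+\frac{\epsilon+\chi}{\lambda}\Big)\ \ge\ c\,T_*.$$

*Proof.* See Appendix B.

The parameter $\epsilon$ is a friction that the designer controls. The clocks add a friction $\chi$ that no constant penalty removes. Informally, the term $1/K$ comes from the variance of a node's own gaps. The term $1/(d\sqrt K)$ comes from neighbors that update out of turn.

### C. Upper Bound

**Theorem 2.** *For every graph as in Section II-B and every $K\le\lceil1/\lambda\rceil$, choose $\omega$ so that $\epsilon=\sqrt\lambda+\chi$. Then, for all $z$ and $t\ge0$,*
$$\|\mathbb Ex(t)\|_L^2\le2e^{-ct/T_*}\|z\|_L^2,\qquad \mathbb E\|x(t)\|_L^2\le2\sqrt N\,e^{-ct/T_*}\|z\|_L^2.$$
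*Hence $\inf_\omega T(\omega)\asymp T_*$ in this range.*

*Proof.* See Appendix C.

In this range, the order $\lambda^{-1/2}$ is attained exactly when $K$ is at least of order $\lambda^{-1/2}+1/(d^2\lambda)$. By Theorem 1, larger $K$ cannot improve on that order. The prefactor $\sqrt N$ costs a factor $\log N$ in the time needed to halve the mean square itself.

### D. The Learning Scheme

Consensus steps cannot reduce an error shared by all nodes. As in [2], we therefore apply the network exponent to the disagreement $\bar U_t=\frac12\sum_i\|w_i(t)-\bar w(t)\|^2$, where $\bar w$ is the average model.

**Corollary 1.** *Add gradient steps at independent Poisson times of rate $\mu$ per node, independent of the counters. Assume that each step uses fresh data with $\mathbb E[X^{\mathsf T}\Omega_i^{-1}X]=\kappa I$ and with mean-zero noise independent of $X$. Suppose that, for all $t$ and all initial models,*
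$$\mathbb E\bar U_t\le Ae^{-(2\gamma\mu\kappa+c_0)t}\,\bar U_0+A',$$
*where $A\ge1$ and $A'$ do not depend on the initial models. Then $c_0\le C\log(4A)/T_*$ for every $\omega>0$.*

*Proof.* See Appendix D.

For Poisson clocks and bounded $A$, the order $\lambda$ in [1] thus cannot be improved. Clocks with the same mean rate and less jitter do improve the consensus step, by the amount given in Theorem 2.

## IV. Illustration

Place $N$ nodes on a ring and link each to its $d\le N/2$ nearest nodes, with $d$ even. Then $\lambda\asymp(d/N)^2$, and Theorems 1 and 2 give the following orders.

| Degree $d$ | Best time, Poisson clocks | Best time, any $K$ | Smallest $K$ attaining it | Jitter at that $K$ |
|---|---|---|---|---|
| $2$ | $N^2$ | $N$ | $N^2$ | $\lambda^{1/2}$ |
| $N^{1/4}$ | $N^{3/2}$ | $N^{3/4}$ | $N$ | $\lambda^{1/3}$ |
| $N^{1/2}$ | $N$ | $N^{1/2}$ | $N^{1/2}$ | $\lambda^{1/4}$ |

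## V. Conclusion

For Erlang clocks of order $K\le\lceil1/\lambda\rceil$ on near-regular graphs, the best rate of the consensus step is of order $\min\{K\lambda,\,d\sqrt K\lambda,\,\sqrt\lambda\}$. The results concern the transient under a constant penalty and instantaneous reads. They do not address the noise floor. Other renewal laws, the upper bound for larger $K$, and the removal of the prefactor $\sqrt N$ remain open.

## VI. Appendix

### A. Preliminary

Let $\Pi$ be the projection onto $\mathbf 1^\perp$, and let $\mathbb E_a$ be the uniform average over $a\in\mathbb Z_K^N$. Put $S_i(a)=R_i$ if $a_i=K-1$, and $S_i(a)=I$ otherwise. We use $e_i$ for unit vectors in both $\mathbb R^N$ and $\mathbb Z_K^N$. For $j\sim i$, let $b_{ij}=(L^+)^{1/2}(e_j-e_i)$, so that $r_{ij}=\|b_{ij}\|^2\le1$ is the effective resistance.

**Lemma 1.**

(a) *For $f\in\mathbb C^N$, $\ \max_p|f_p|^2\le\|f\|^2/N+2\|f\|\,\|f\|_L$.*

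(b) *For real $f\perp\mathbf1$, $\ d\|f\|^2\le\|f\|_L^2/\lambda$ and $d\max_pf_p^2\le C\lambda^{-1/2}\|f\|_L^2$. Also $\lambda\ge c/N^2$.*

(c) *For real $f$, $\ \sum_if_i^2\sum_{j\sim i}r_{ij}\le3\|f\|^2+2\|f\|_L^2$. For each $i$, the Gram matrix of $(b_{ij})_{j\sim i}$ is at most $I$.*

Part (b) is a version of the hitting-time bound in [15].

*Proof.* (a) Sum the differences of $|f|^2$ along a simple path from a minimizer to a maximizer, and apply Cauchy–Schwarz.

(b) The first bound is the definition of $\lambda$. For every node $p$,
$$d_pf_p^2\le2\sum_{l\sim p}\big(f_l^2+(f_l-f_p)^2\big).$$
This gives the second bound if $\|f\|\le\|f\|_L$. Otherwise, take a geodesic $P$ from a maximizer of $|f|$ to a node where $f$ has the opposite sign. Every node is adjacent to at most three nodes of $P$, so $\sum_Pf_p^2\le C\|f\|^2/d$. Summing the differences of $f|f|$ along $P$ gives
$$\max_p f_p^2\le C\|f\|_L\|f\|/\sqrt d\le C\|f\|_L^2/(d\sqrt\lambda).$$
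Applying this to an eigenvector for $\lambda_2$ gives $\lambda\ge c/N^2$.

(c) By Kirchhoff's formula [16, Ch. 4], $r_{ij}$ is the probability that a uniform spanning tree contains the edge $\{i,j\}$. Root the tree. For a child $i$ with parent $j$, use $f_i^2+f_j^2\le3f_i^2+2(f_i-f_j)^2$, and sum over children. The Gram matrix is a principal submatrix of the projection $BL^+B^{\mathsf T}$, where $B$ is an incidence matrix. ∎

### B. Proof of Theorem 1

**1) A dissipation identity.** Fix $\alpha>0$ and define
$$h(a)=\alpha\int_0^\infty e^{-\alpha t}\,\mathbb E[x(t)\mid a(t)=a]\,dt.$$
The integral converges because, by (1), the jumps of $x$ are bounded. Let $\bar u_i(a)$ be $u_i(h(\cdot))$ evaluated at $a$ with $a_i$ replaced by $K-1$. Put
$$D^i(a)=h(a)-S_i(a-e_i)h(a-e_i)=h(a)-h(a-e_i)-\mathbf 1_{a_i=0}\,\bar u_i(a)e_i.$$
The counters are uniform at all times, so the forward equation gives $\alpha(z-h)=K\sum_iD^i$. Pair this with $2h$ and use (1):
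$$\mathcal D:=K\sum_i\mathbb E_a\|D^i\|_L^2+2\epsilon\sum_id_i\mathbb E_a\bar u_i^2=2\alpha\,\mathbb E_a\langle h,z-h\rangle_L\le\frac\alpha2\|z\|_L^2.\tag{3}$$
Let $v=\alpha(\mathbb E_ah-z)$. The core of the proof is the following bound on $v$.

**Proposition 1.** *For all $\alpha>0$, $\ (\epsilon+1/K)\,d\|v\|^2\le C\mathcal D$. If $K\le1/\lambda$ and $\alpha\le K^{-1/2}$, then also $\|v\|^2\le C\sqrt K\,\mathcal D$.*

**2) Fourier modes.** Let $\zeta=e^{2\pi\sqrt{-1}/K}$ and $\hat h(\nu)=\mathbb E_a[h(a)\zeta^{-\nu\cdot a}]$ for $\nu\in\mathbb Z_K^N$. For $n\in\mathbb Z_K$, let $|n|$ be the distance to $0$. The norms $|\nu|_1$ and $|\nu|_2$ are formed from these distances. Put
$$\varphi(n)=K(1-\zeta^{-n}),\qquad\varphi(\nu)=\sum_i\varphi(\nu_i).$$
Then $4|n|\le|\varphi(n)|\le2\pi|n|$ and $\operatorname{Re}\varphi(n)\ge0$.

Let $V_i(\nu)$ be the Fourier coefficient of $\bar u_i$ at $\nu$ with $\nu_i$ replaced by $0$. Thus **$V_i(\nu)$ does not depend on $\nu_i$**. The transform of $KD^i$ is $\varphi(\nu_i)\hat h(\nu)-V_i(\nu)e_i$, so
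$$V(0)=v,\qquad V(\nu)=(\alpha+\varphi(\nu))\,\hat h(\nu)\quad(\nu\ne0),\tag{4}$$
$$\mathcal D=\frac1K\sum_{i,\nu}\|\varphi(\nu_i)\hat h(\nu)-V_i(\nu)e_i\|_L^2+2\epsilon\sum_id_i\sum_{\nu:\,\nu_i=0}|V_i(\nu)|^2.$$

Let $\mathcal M_q=\{\nu:\sum_i\nu_i\equiv q\}$. Setting $\nu_i$ to zero maps $\mathcal M_q$ bijectively onto $\{\nu_i=0\}$. Keeping only the terms of $\mathcal D$ with $\nu_i=0$ gives
$$\Big(\frac1K+2\epsilon\Big)\sum_id_i\sum_{\nu\in\mathcal M_q}|V_i(\nu)|^2\le\mathcal D.\tag{5}$$
This proves the first claim of Proposition 1. The triangle inequality and (5) then give
$$\sum_{\nu\in\mathcal M_q}\frac{|\nu|_2^2}K\|\hat h(\nu)\|_L^2\le C\mathcal D.\tag{6}$$

The second claim follows from the first if $\omega\le1$ or $K<400$. In Steps 3 and 4 we therefore assume $\omega>1$, $400\le K\le1/\lambda$ and $\alpha\le K^{-1/2}$. By Lemma 1(b), $K\le CN^2$.

**3) Sparse modes.** Let $\mathcal S$ be the set of $\nu\in\mathcal M_0$ with at most three nonzero entries, and let
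$$W(\nu)=\frac{(1+|\nu|_2^2)/K}{(1+|\nu|_1^2/K)^2}.$$

**Lemma 2.** $\ d\sum_{\nu\in\mathcal S}W(\nu)\|V(\nu)\|^2\le C\mathcal D$.

*Proof.* We have $W\le C$ and $W(\nu)\le8(1+|\nu-\nu'|_1^2)^3W(\nu')$. The identity $\varphi(m)+\varphi(n)-\varphi(m+n)=\varphi(m)\varphi(n)/K$ and induction give
$$|\varphi(\nu)|\le2\pi+2\pi^2|\nu|_1^2/K\qquad\text{on }\mathcal M_{\pm1}.$$
By (4) and (6),
$$\sum_{\nu\in\mathcal M_1\cup\mathcal M_{-1}}W(\nu)\|V(\nu)\|_L^2\le C\mathcal D.\tag{7}$$

Define a Markov chain $(p_t,\nu^t)$ on pairs consisting of a node and a mode in $\mathcal M_0$. From $(p,\nu)$, choose each neighbor $p'$ with probability $1/d$, and otherwise stay. When moving, draw a uniform sign $q$ and go to $(p',\nu+qe_p-qe_{p'})$. The transition matrix is symmetric. Since $V_p$ ignores entry $p$, a move changes $V_{p_t}(\nu^t)$ by
$$V_{p'}(\tilde\nu)-V_p(\tilde\nu),\qquad\tilde\nu=\nu+qe_p\in\mathcal M_q.\tag{8}$$

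Let $\pi_t$ be the largest probability, over starting states, that $\nu^t\in\mathcal S$. We claim that
$$\pi_t\le C\exp(-ct^{1/5})\qquad(t\le N).\tag{9}$$

Condition on the path of nodes, and suppose that it visits $R$ distinct nodes. The first-entrance steps form a rooted tree; condition also on the signs of all other steps. If $\nu^t\in\mathcal S$, then $\nu^t$ vanishes at all visited nodes outside some set of at most three of them. Fix that set and work from the leaves to the root. Each non-root node outside the set determines the sign on the edge to its parent. So the conditional probability is at most $(R+1)^32^{4-R}$.

It remains to bound $R$ from below. We show that the expected exit time from a set $A$ with $|A|<k\le N$ is at most $Ck^3$. If $|A|\le d/(2\varrho)$, each step exits with probability at least $1/(2\varrho)$. Otherwise $d\le2\varrho k$. The expected exit time from $p$ is then $d\sum_{l\in A}(L_A^{-1})_{pl}\le dk^2$, where $L_A$ is the principal submatrix. Indeed, each entry is at most the resistance from $p$ to $A^c$, which is at most $k$.

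The expected time to visit $k$ nodes is therefore at most $Ck^4$. Markov's inequality on successive blocks gives $\Pr(R<k)\le2e^{-ct/k^4}$. Taking $k=\lceil t^{1/5}\rceil$ proves (9).

Now write $V_{p_0}(\nu^0)$ as $V_{p_N}(\nu^N)$ minus the $N$ increments (8). Apply Minkowski's inequality in the norm whose square is $\sum_p\sum_{\nu\in\mathcal S}W(\nu)\,\mathbb E_{p,\nu}|\cdot|^2$.

By symmetry of the chain, the total mass that these starting states send to any one state at time $t$ is at most $\pi_t$. At step $t$ we have $|\tilde\nu-\nu^0|_1\le2t+1$. So, by (7), the increment at step $t$ has squared norm at most $C(t+1)^6\pi_t\mathcal D/d$. The square roots of these bounds are summable by (9). By (5), the final term has squared norm at most $C\pi_NK\mathcal D/d\le C\mathcal D/d$. ∎

**4) The update rule.** Let $M=\lceil\sqrt K\rceil$, so that $K\ge16M$. For $M\le|m|<2M$ and $n\in\mathbb Z_K$, define
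$$G_{m,n}=\frac{\zeta^{-n}}{\alpha+\varphi(m)+\varphi(n)}=\frac{\zeta^{-(m+n)}}{\beta_m+\varphi(m+n)},\qquad\beta_m=\zeta^{-m}\Big(\alpha+4K\sin^2\frac{\pi m}K\Big).$$
Since $\operatorname{Re}\beta_m\ge1$ and $|\beta_m|\le C$,
$$|G_{m,n}|\le\frac C{1+|m+n|},\qquad|G_{m,n}-g(m+n)|\le\frac C{(1+|m+n|)^2},\tag{10}$$
where
$$g(p)=\frac{\zeta^{-p}}{1+\varphi(p)}=\frac1K\sum_{r\ge1}\Big(\frac K{K+1}\Big)^r\zeta^{-rp}.$$
The series shows that every Fourier multiplier $\sum_pg(p)\zeta^{pb}$ lies in $[0,2]$. Hence the matrix $G$ has $\ell^2$ operator norm at most $C$, and $|\sum_nG_{m,n}|\le C$.

Fix adjacent nodes $j,k$. Take the coefficient at $me_j$ in the definition of $\bar u_k$, and use (4):
$$\frac{d_k}\omega V_k(me_j)=\sum_{l\sim k}\sum_nG_{m,n}\big[V_l(me_j+ne_k)-V_k(me_j)\big].$$
Put $A_n=V_j(ne_k)$, so that $A_0=v_j$. Isolating $l=j$ gives $\sum_nG_{m,n}A_n=\mathcal R_{jk}(m)$, where
$$\mathcal R_{jk}(m)=\Big(\frac1\omega+\sum_nG_{m,n}\Big)d_kV_k(me_j)-\sum_{l\sim k,\ l\ne j}\ \sum_nG_{m,n}V_l(me_j+ne_k).$$
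We claim that
$$\sum_j\sum_{k\sim j}\sum_m|\mathcal R_{jk}(m)|^2\le Cd\,\mathcal D.\tag{11}$$

For the first term, $V_k(me_j)=V_k(me_j-me_k)$, and this mode has $W\asymp1$. So Lemma 2 applies.

For the second term, replace the mode by $me_j+ne_k-(m+n)e_l\in\mathcal S$, whose weight is at least $c/(1+n^2/K)$. By (10), $\sum_n|G_{m,n}|^2(1+n^2/K)\le C$. Cauchy–Schwarz thus bounds the squared term by $Cd\sum_{l,n}W|V_l|^2$. Each pair of a node $l$ and a mode arises from at most $2d$ choices of $(j,k,m,n)$. Lemma 2 now gives (11).

For $M\le m<2M$, subtract the identities for $m$ and $-m$. With $G'_{m,n}=G_{m,n}-G_{-m,n}$,
$$G'_{m,0}\,v_j=\mathcal R_{jk}(m)-\mathcal R_{jk}(-m)-\sum_{n\ne0}G'_{m,n}A_n.\tag{12}$$
Here $|G'_{m,n}|=2K\sin(2\pi m/K)\,|G_{m,n}G_{-m,n}|$. In particular $|G'_{m,0}|\ge c/M$.

For $n\ne0$, let $\nu=n(e_k-e_j)$, so that $A_n=V_j(\nu)$, and put
$$\theta_n^2=W(\nu)\|V(\nu)\|^2+\frac{|\nu|_2^2}K\|\hat h(\nu)\|_L^2.$$
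By Lemma 2 and (6), the sum of $\theta_n^2$ over $j,k,n$ is at most $C\mathcal D$. We split the last sum in (12) into three ranges. Each has squared $\ell^2$ norm in $m$ at most $C\sum_n\theta_n^2$.

- **$1\le|n|\le M/2$.** Here $W(\nu)\asymp n^2/K$, so $\|V(\nu)\|\le C\theta_n\sqrt K/|n|$. By (4),
$$\|V(\nu)\|_L\le C(K^{-1/2}+n^2/K)\,\theta_n\sqrt K/|n|.$$
Lemma 1(a) and $N\ge c\sqrt K$ give $|A_n|^2\le C\theta_n^2(1+\sqrt K/n^2)$. Hence $(\sum|A_n|)^2\le CM\sum\theta_n^2$. Now use $|G'_{m,n}|\le C/M$ for each of the $M$ values of $m$.
- **$M/2<|n|\le4M$.** Here $|A_n|\le C\theta_n$, and the operator bound on $G$ applies.
- **$|n|>4M$.** Here $|G'_{m,n}|\le CM/n^2$ and $|A_n|\le C\theta_n|n|/\sqrt K$. For each $m$, the sum is at most $C\sum\theta_n/|n|\le C(\sum\theta_n^2/M)^{1/2}$.

Square (12), sum over $m,j,k$, and use (11). This gives $d\|v\|^2/M\le Cd\,\mathcal D$, which completes the proof of Proposition 1.

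**5) Conclusion.** Let $T$ satisfy (2), and let $z$ be a unit eigenvector for $\lambda_2$. Then $z^{\mathsf T}x=\langle z,x\rangle_L/\lambda_2$. So $z^{\mathsf T}\mathbb Ex(t)\le1$ for all $t$ by (1), and
$$z^{\mathsf T}\mathbb Ex(t)\le\tfrac12\qquad(t\ge T).\tag{13}$$
For $\alpha\le1/T$ this gives $\|v\|\ge\alpha/(2e)$, while (3) gives $\mathcal D\le\alpha d\lambda/2$. Proposition 1 with $\alpha=1/T$ yields
$$T\ge c(\epsilon+1/K)/\lambda.$$

Next, each $\Pi R_i$ has determinant $1-\omega$ on $\mathbf1^\perp$, and the expected number of updates by time $t$ is $Nt$. Sum $\mathbb E\|x(t)\|_L^2$ over an $L$-orthonormal basis of initial vectors. By the arithmetic–geometric mean inequality and Jensen's inequality, the sum is at least $|1-\omega|^{4t}$ when $\omega\neq1$. The second condition in (2) therefore gives $T\ge c/\epsilon$ if $\epsilon\le1/4$. For larger $\epsilon$, this already follows from $T\ge c\epsilon/\lambda$. In particular, $T\ge c\lambda^{-1/2}$.

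If $K>1/\lambda$, then $\chi/\lambda\le2\lambda^{-1/2}$ and we are done. Otherwise $\sqrt K\le CT$. The second claim of Proposition 1, with $\alpha=1/\max\{T,\sqrt K\}$, gives $T\ge c/(d\sqrt K\lambda)$. ∎

### C. Proof of Theorem 2

Write $T=T_*=\epsilon/\lambda$. The hypotheses and Lemma 1(b) give
$$\epsilon\le C,\qquad\epsilon T\ge1,\qquad1+\lambda^{-1/2}+\sqrt K+K/N\le CT.\tag{14}$$

**1) Two inequalities.** For $0\le p<K$, let $\ell_p=\sqrt{1+\min(p,K-1-p)}$. For a vector-valued function $f$ of the counters, put
$$\nabla_if(a)=\mathbf1_{a_i\ne0}\big(f(a)-f(a-e_i)\big),\qquad\mathcal N_{ij}(f)=K^2\,\mathbb E_a\big(|\nabla_if|^2+|\nabla_jf|^2\big).$$
Let $\mathbb E_j$ average over $a_j$ alone, and let $\Delta_jf=f-\mathbb E_jf$. Telescoping gives $\mathbb E_a|\Delta_jf|^2\le\mathcal N_{ij}(f)$. Also $\mathcal N_{ij}(\Delta_jf)\le\mathcal N_{ij}(f)$.

**Lemma 3.** *For $i\ne j$,*
$$\mathbb E_a\Big[\ell_{a_i}^{-1}\max_{a_j}|f|^2\Big]\le CK^{-1/2}\big(\mathbb E_a|f|^2+\mathcal N_{ij}(f)\big).$$

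*Proof.* The case $K=1$ is trivial. Fix the other counters, replace $f$ by $|f|$, and let $P^2=\mathbb E f^2+\mathcal N_{ij}(f)$. Apply the Sobolev embedding $H^1\subset L^{10}$ on the unit square to the piecewise linear interpolant of $f$. It gives $\mathbb Ef^{10}\le CP^{10}$. Telescoping in $a_j$ and Cauchy–Schwarz then give
$$\mathbb E\max_{a_j}f^6\le\mathbb Ef^6+C(\mathbb Ef^{10})^{1/2}P\le CP^6.$$
Finish with Hölder's inequality and $\mathbb E\,\ell_{a_i}^{-3/2}\le CK^{-3/4}$. ∎

**Lemma 4.** *Let $J_j(a_j)$ be scalar functions of independent variables, each with mean zero. Let vectors $b_j$ have Gram matrix at most $I$. Then, for any vector-valued function $f$,*
$$\mathbb E\Big[|f|^2\Big\|\sum_jJ_jb_j\Big\|^2\Big]\le2\sum_j\|b_j\|^2\,\mathbb EJ_j^2\;\mathbb E|f|^2+4X,\qquad X=\sum_j\mathbb E\big[J_j^2|\Delta_jf|^2\big].$$

*Proof.* Write
$$\sum_jJ_jb_j\otimes f=\sum_jJ_jb_j\otimes\mathbb E_jf+\sum_jJ_jb_j\otimes\Delta_jf.$$
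The second sum has mean square at most $X$. In the mean square of the first, the diagonal terms total at most $\sum_j\|b_j\|^2\mathbb EJ_j^2\,\mathbb E|f|^2$.

Put $g_j=\mathbb E_j[J_jf]=\mathbb E_j[J_j\Delta_jf]$. For $j\ne k$, independence gives
$$\mathbb E\big[J_jJ_k\langle\mathbb E_jf,\mathbb E_kf\rangle\big]=\mathbb E\langle\mathbb E_jg_k,\mathbb E_kg_j\rangle=\mathbb E\langle g_k,g_j\rangle.$$
So the off-diagonal terms total at most $\mathbb E\|\sum_jb_j\otimes g_j\|^2\le\sum_j\mathbb E|g_j|^2\le X$. ∎

**2) Second moments.** Work on $\mathcal X=\mathbf1^\perp$ with the inner product $\langle\cdot,\cdot\rangle_L$. From now on, $S_i$ means $\Pi S_i$, which is a contraction by (1). The tensor $H(t,a)=\mathbb E[\Pi x(t)\otimes\Pi x(t)\mid a(t)=a]$ solves
$$\partial_tH=-K\sum_iD^i,\qquad D^i(a)=H(a)-\big[(S_i\otimes S_i)H\big](a-e_i).\tag{15}$$

Write a tensor as $H=\sum_kH^k\otimes f_k$, with $(f_k)$ orthonormal in $\mathcal X$. Let $H_i=(H^k_i)_k$. Extend each quadratic form $F$ on $\mathcal X$ by $F(H)=\sum_kF(H^k)$. Inequalities between forms, including those of Lemma 1(b,c), extend to tensors.

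Consider any solution of (15) with $\mathbb E_a\|H(0,a)\|_L^2=1$, and fix $\tau<\infty$. For forms $F(a,\cdot)$ depending on the counters, define
$$[\![F]\!]=\int_0^\tau\mathbb E_aF(a,H(t,a))\,dt,\qquad\mathcal AF(a,x)=K\sum_i\big[F(a+e_i,S_i(a)x)-F(a,x)\big].$$
Let $\mathsf p_i=K\mathbf1_{a_i=K-1}$, and put
$$I=[\![\,\|x\|_L^2\,]\!],\qquad P=\sum_i[\![\mathsf p_id_iu_i^2]\!].$$
Our goal is $I\le CT$.

From (15),
$$\frac d{dt}\mathbb E_aF(a,H)=K\sum_i\mathbb E_a\big[F(a,H-D^i)-F(a,H)-F(a,D^i)\big].$$
Let $\vartheta_i=\|(S_i\otimes I)H\|_L^2-\|(S_i\otimes S_i)H\|_L^2\ge0$. If $|F(a,x)|\le\beta\|x\|_L^2$, then replacing $S_i\otimes S_i$ by $S_i\otimes I$ inside $F$ changes its value by at most $\beta\vartheta_i$. This holds because $I-S_i^*S_i$ is positive semidefinite.

Taking $F=\|\cdot\|_L^2$ shows that $\mathbb E_a\|H\|_L^2$ is nonincreasing, and that
$$\int_0^\tau K\sum_i\mathbb E_a\big(\|D^i\|_L^2+\vartheta_i\big)\,dt+2\epsilon P\le1.\tag{16}$$
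In particular $P\le CT$. For general $F$ it follows that
$$|[\![\mathcal AF]\!]|\le3\beta.\tag{17}$$

**3) Reduction to update times.** For $j\sim i$, let $y_{ij}=x_j-x_i-u_i/2$, and put $Y=\sum_i\sum_{j\sim i}[\![\mathsf p_iy_{ij}^2]\!]$. The form
$$F=\sum_i(1-a_i/K)\sum_{j\sim i}(x_j-x_i)^2$$
has $\beta=2$ and satisfies
$$\mathcal AF\le-2\|x\|_L^2+C\sum_i\mathsf p_i\Big(\sum_{j\sim i}y_{ij}^2+d_iu_i^2\Big).$$
By (17),
$$I\le C(T+Y).\tag{18}$$

**4) A modified energy.** On $\{0,\dots,K-1\}^2$ define
$$\sigma(p,q)=\operatorname{clip}_{[-1,1]}\frac{p-q}{\omega_{p+q}},\qquad\omega_s=\sqrt{\max\{1,\min(s,2K-2-s)\}}.$$
This is a smoothed indicator of which of two nodes updates next. It is antisymmetric, and
$$\sigma(K-1,q)=1-\mathbf1_{q=K-1},\qquad\sigma(0,q)=-1+\mathbf1_{q=0}.$$
With $F_{ij}(x)=x_j^2-x_i^2$, set
$$B(a,x)=\frac\epsilon2\sum_id_ix_i^2+\frac14\sum_{\text{edges }\{i,j\}}\sigma(a_i,a_j)F_{ij}(x).$$
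Lemma 1(b) and Cauchy–Schwarz give $|B|\le CT\|x\|_L^2$ on $\mathcal X$.

Consider an update at $i$. Let $B^+$ be the form before it, with every $\sigma(a_i,a_j)$, $j\sim i$, replaced by $1$. Let $B^-$ be the form after it, with these coefficients replaced by $-1$. With $\bar x=x_i+u_i/2$, we have
$$\sum_{j\sim i}y_{ij}=\epsilon d_iu_i,\qquad F_{ij}(R_ix)+F_{ij}(x)=4\bar xy_{ij}+2y_{ij}^2-u_i^2/2.$$
The terms containing $\bar x$ cancel, leaving
$$B^-(R_ix)-B^+(x)=-\frac12\sum_{j\sim i}y_{ij}^2+\frac{d_iu_i^2}8.$$

Put $\Gamma_i=B^-(\Pi R_ix)-B^-(R_ix)$. The corrections at $(a_i,a_j)=(K-1,K-1)$ cancel between the two endpoints of each edge. Therefore
$$\mathcal AB=\sum_i\mathsf p_i\Big[-\frac12\sum_{j\sim i}y_{ij}^2+\frac{d_iu_i^2}8+\Gamma_i\Big]+\frac14\sum_{\text{edges }\{i,j\}}Z_{ij},\tag{19}$$
where, with $(p,q)=(a_i,a_j)$,
$$Z_{ij}=K\psi(p,q)F_{ij}(x)+K\mathbf1_{(p,q)=(K-1,0)}F_{ij}(\Pi R_ix)-K\mathbf1_{(p,q)=(0,K-1)}F_{ij}(\Pi R_jx),$$
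$$\psi(p,q)=\mathbf1_{p<K-1}\big(\sigma(p+1,q)-\sigma(p,q)\big)+\mathbf1_{q<K-1}\big(\sigma(p,q+1)-\sigma(p,q)\big).$$

We first bound $\Gamma_i$. The projection subtracts $(u_i/N)\mathbf1$. Expanding $B^-$ and using Lemma 1(b) and (14) gives, for $0<\eta\le1$,
$$|\Gamma_i|\le C\sqrt{\epsilon Td_i/N}\,|u_i|\,\|x\|_L+Cd_iu_i^2\le\frac\eta N\|x\|_L^2+\frac C\eta\,\epsilon T\,d_iu_i^2.$$
Telescoping in $a_i$ gives $\mathbb E_a[\mathsf p_i\|H\|_L^2]\le2\mathbb E_a\|H\|_L^2+2K^2\mathbb E_a\|D^i\|_L^2$. By (14) and (16),
$$\Big|\sum_i[\![\mathsf p_i\Gamma_i]\!]\Big|\le2\eta I+CT/\eta.\tag{20}$$

**5) Updates out of turn.** We show that
$$\Big|\sum_{\text{edges}}[\![Z_{ij}]\!]\Big|\le C\sqrt{T(I+T)}.\tag{21}$$

On the antidiagonal $p+q=s$, the function $\psi$ sums to zero by antisymmetry. It is supported on $|p-q|\le\omega_s+2$, and $\sum|\psi|\le C/\omega_s$. To see the last bound, split $\psi$ at interior points into two parts:

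- The second difference of the clipped function is $O(1/\omega_s)$ and is nonzero at $O(1)$ points.
- The change of width contributes $O(1/\omega_s^2)$ at $O(\omega_s)$ points, since $|\omega_{s+1}-\omega_s|\le1/\omega_s$.

Where $\max(p,q)=K-1$, $\psi$ vanishes except next to the corner, where $\omega_s=1$.

Sum by parts along each antidiagonal, joining $(p,q)$ to $(p+1,q-1)$ through $(p+1,q)$. This writes the $\psi$ term as a combination of differences of $F_{ij}(H)$ between adjacent points of the square.

In the two corner terms, replace $S\otimes I$ by $S\otimes S$. By Lemma 1(b), $|F_{ij}(x)|\le C\|x\|_L^2/(d\sqrt\lambda)$, so the total error is $O(T)$ by (16). Then add and subtract $F_{ij}(H)$ at $(a_i,a_j)=(0,0)$. We obtain
$$\sum_{\text{edges}}[\![Z_{ij}]\!]=\int_0^\tau\mathbb E_a\sum_i\sum_{j\sim i}KJ_{ij}(a_i,a_j)\big[F_{ij}(H)-F_{ij}(H-D^i)\big]\,dt+O(T),$$
with deterministic coefficients satisfying $|J_{ij}(p,q)|\le C\ell_p^{-1}\mathbf1_{|p-q|\le C\ell_p}$. Here we used that $\omega_{p+q}\asymp\ell_p\asymp\ell_q$ on their support. Consequently
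$$\sum_q|J_{ij}(p,q)|\le C,\qquad\sum_qJ_{ij}(p,q)^2\le C/\ell_p.\tag{22}$$

With $D=D^i$, the bracket equals
$$2\langle H_j-H_i,D_j\rangle+2\langle H_i,D_j-D_i\rangle-F_{ij}(D).$$
Lemma 1(b) gives
$$\sum_{j\sim i}\big(|D_i|^2+|D_j|^2\big)\le C\lambda^{-1/2}\|D\|_L^2.\tag{23}$$
So the terms $F_{ij}(D)$ contribute $O(T)$. Also,
$$\Big|\sum_jJ_{ij}(D_j-D_i)\Big|\le\Big\|\sum_jJ_{ij}b_{ij}\Big\|\,\|D\|_L.$$
By Cauchy–Schwarz, (16) and (23), the other terms contribute at most $C\sqrt{Q_1+Q_2}$, where
$$Q_1=\lambda^{-1/2}\int_0^\tau\mathbb E_a\sum_i\sum_{j\sim i}KJ_{ij}^2\,|H_j-H_i|^2\,dt,$$
$$Q_2=\int_0^\tau\mathbb E_a\sum_iK|H_i|^2\Big\|\sum_{j\sim i}J_{ij}b_{ij}\Big\|^2dt.$$

Since $\nabla_iH=\mathbf1_{a_i\ne0}D^i$, (16) and (23) imply
$$\sum_i\sum_{j\sim i}\int_0^\tau\mathcal N_{ij}(H_j-H_i)\,dt\le CK,\qquad\sum_i\sum_{j\sim i}\int_0^\tau\mathcal N_{ij}(H_i)\,dt\le CK\lambda^{-1/2}.$$
By (22) and Lemma 3,
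$$Q_1\le C(\lambda K)^{-1/2}(I+K)\le CT(I+T).$$

For $Q_2$, split $J_{ij}$ into $\mathbb E_jJ_{ij}$ and its centered part. By (22), $|\mathbb E_jJ_{ij}|\le C/K$. By Lemma 1(b,c), the mean part contributes at most
$$\frac CK\,[\![\,d\|x\|^2\,]\!]\le\frac{CI}{K\lambda}.$$

For the centered part, condition on $a_i$ and apply Lemma 4 with $f=H_i$. The centered coefficients still satisfy the second bound in (22). Apply Lemma 3 to $H_i$ and to $\Delta_jH_i$. The contribution is at most
$$\frac C{\sqrt K}\sum_i\sum_{j\sim i}\int_0^\tau\Big(r_{ij}\,\mathbb E_a|H_i|^2+\mathcal N_{ij}(H_i)\Big)dt\le C\Big(\frac I{d\sqrt K\lambda}+I+\sqrt{K/\lambda}\Big),$$
by Lemma 1(b,c). Thus $Q_2\le CT(I+T)$, which proves (21).

**6) Conclusion.** Apply (17) to $B$ and insert (19)–(21):
$$Y\le C\eta I+CT/\eta+C\sqrt{T(I+T)}.$$
Combine this with (18) and choose $\eta$ to be a small constant. Since $I$ is finite, we get $I\le C_1T$, with $C_1$ independent of $\tau$ and of the initial tensor field.

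The quantity $\mathbb E_a\|H\|_L^2$ is nonincreasing, so it is at most $1/4$ at time $4C_1T$. By the semigroup property, the norm of the solution operator of (15) is at most $2e^{-ct/T}$.

Start from $H(0,a)=\Pi z\otimes\Pi z$. In an $L$-orthonormal basis, the second-moment matrix of $\Pi x(t)$ then has Frobenius norm at most $2e^{-ct/T}\|z\|_L^2$. Its operator norm bounds $\|\mathbb Ex(t)\|_L^2$. Its trace is $\mathbb E\|x(t)\|_L^2$, which is at most $\sqrt N$ times the Frobenius norm. ∎

### D. Proof of Corollary 1

Start one coordinate of the errors $w_i-w^*$ at $s z_i$. Given the counters, the mean of this coordinate decays at rate $\gamma\mu\kappa$ between consensus steps. It therefore equals $s\,e^{-\gamma\mu\kappa t}x(t)$. Apply Jensen's inequality and let $s\to\infty$:
$$\mathbb E\|\Pi x(t)\|^2\le Ae^{-c_0t}\|\Pi z\|^2.$$

We may assume $c_0>0$, which forces $\omega<2$ by (1). With $T=\log(4A)/c_0$, both (13) and the second condition in (2) hold. These are the only properties of $T$ used in Step 5 of Appendix B. Hence $T\ge cT_*$. ∎
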